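# Counterfactual Regret Minimization from a Sampled Memory: Reservoirs Beat Fresh Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deep Counterfactual Regret Minimization (Deep CFR)* computes its strategies from a reservoir sample of past regrets. Its guarantee applies only until the reservoir fills, and its success after that point has been attributed to the sample being unbiased. This paper asks whether a fresh unbiased sample of the same size, drawn from the complete history on every iteration, would do as well. It would not. Assuming the regression is solved exactly, we prove that a reservoir of size $M$ gives average regret $O(T^{-1/2}+M^{-1/2})$ after $T$ iterations in every finite perfect-recall game. Fresh samples of size $N$ give $O(T^{-1/2}+N^{-1/3})$. Both sample-size exponents are tight, whereas existing error bounds give only the exponent $1/4$. The cube root occurs in one fixed symmetric zero-sum game with six actions, under self-play with a shared memory.

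## 1. Introduction

Counterfactual Regret Minimization (CFR) approximates an equilibrium of an imperfect-information game by accumulating regrets at every decision point (Zinkevich et al., 2007). Deep CFR (Brown et al., 2019) replaces the table of regrets with a network. On each iteration the network is retrained on a bounded memory of sampled regrets.

How that memory is maintained matters. Brown et al. observed that a sliding window stops converging once it is full, while reservoir sampling continues to improve. Their proof assumes that nothing is ever evicted. For the remaining case they offer the intuition that a reservoir is an unbiased sample of the past.

On that view, a reservoir is a space-saving substitute for storing everything and drawing a new training set on each iteration. One might even expect new draws to be better, since their errors can average out while a reservoir repeats its mistakes.

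This paper shows that repeating the mistakes helps. A reservoir's error evolves as a martingale, and regret matching absorbs it like ordinary payoff noise. With fresh draws, the regrets are driven by regret matching *averaged over the noise*. The averaged rule can gain a little regret each time play completes a cycle. With a sample of size $N$, these gains raise the limiting average regret from order $N^{-1/2}$ to order $N^{-1/3}$. We prove matching upper and lower bounds for both rates. We also show that carrying the training sample over between iterations restores the square root.

## 2. Notation and Background

Consider a finite two-player zero-sum extensive-form game with perfect recall and payoff range $\Delta$. Player $p$ acts at the infosets $\mathcal I_p$, each of which has at most $|A|$ actions. Norms are Euclidean unless marked otherwise, and $v_+$ is the coordinatewise positive part of $v$.

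### 2.1 Counterfactual Regret Minimization

Let $\sigma^t$ be the profile on iteration $t$, and let $v^t(I,a)$ be the counterfactual value of action $a$ at $I$. This value does not depend on $\sigma^t(I)$. The instantaneous regret is
$$r^t(I,a)=v^t(I,a)-\langle\sigma^t(I),v^t(I,\cdot)\rangle .$$

Iterations have uniform weights $\omega_t=1$ or linear weights $\omega_t=t/T$. The factor $1/T$ has no effect on play. In both cases $W=\sum_{t\le T}\omega_t\ge T/2$. The *average regret* is
$$\bar R_p^T=\frac1W\max_{\sigma_p'}\sum_{t\le T}\omega_t\big(u_p(\sigma'_p,\sigma^t_{-p})-u_p(\sigma^t)\big).$$
For any sequence of profiles, the decomposition of Zinkevich et al. (2007) gives
$$W\bar R^T_p\le\sum_{I\in\mathcal I_p}\Big\|\Big(\sum_{t\le T}\omega_tr^t(I)\Big)_+\Big\|.\tag{1}$$
The linear case follows from the uniform one by repeating iteration $t$ exactly $t$ times.

*Regret matching* (Hart and Mas-Colell, 2000) maps $v$ to $\sigma(v)=v_+/\|v_+\|_1$. When $v_+=0$ we follow Deep CFR and play a largest coordinate, breaking ties in a fixed order.

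### 2.2 External Sampling and Reservoirs

On each iteration, player $p$ makes $K$ independent external-sampling traversals (Lanctot et al., 2009). A traversal explores all of $p$'s actions and samples one action at each chance node and opponent infoset. It meets each infoset of $p$ at most once. Let $L$ bound the number it meets.

Each visit produces an *entry*. This is a vector with $\omega_t$ times the sampled regrets in block $I$ and zeros in all other blocks. Its norm is at most $G=\Delta\sqrt{|A|}$. The sum $Z_t$ of iteration $t$'s entries has conditional mean $K\omega_tr^t$ given the past and $\sigma^t$. It also satisfies
$$\langle\sigma^t(I),Z_t(I)\rangle=0,\qquad \|Z_t\|_\infty\le K\Delta,\qquad\|Z_t\|^2\le K^2LG^2.\tag{2}$$

The entries are then offered one at a time to a reservoir of capacity $M\le\infty$ (Vitter, 1985). The first $M$ are stored. Entry $n>M$ is accepted with probability $M/n$ and overwrites a uniformly random slot.

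## 3. Related Work

Waugh et al. (2015) showed that regret matching on average-regret estimates with error $\epsilon$ has average regret $O(T^{-1/2}+\sqrt\epsilon)$. Morrill (2016) and D'Orazio et al. (2020) developed this approach, and the analysis of Deep CFR rests on it. A sample of size $M$ has error of order $M^{-1/2}$, so this route gives $M^{-1/4}$. Steinberger (2019) observed that a finite strategy memory need not reproduce the average strategy.

Ben-Eliezer and Yogev (2020) proved that a reservoir stays representative on adaptively chosen streams. The martingale in Lemma 1 is, for the plain reservoir, the one behind their analysis. Zapechelnyuk (2008) showed that better-reply rules on a sliding window can fail however long the window is. Lehrer and Solan (2009) obtained approachability with bounded memory using different strategies, based on restarts.

Li and Tewari (2018) proved that best responding to a fresh random half of the history has vanishing regret. We borrow their device of coupling fresh samples to one evolving sample, which is standard for perturbed leaders (Kalai and Vempala, 2005). For their rule, fresh randomness is the safe choice, and reused randomness can incur linear regret against an adaptive opponent. For regret matching we find the opposite ordering.

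Hart and Mas-Colell (2001) identified integrability as a key condition for generalized regret matching and showed that it cannot simply be dropped. Our lower bound measures the cost of a failure of integrability caused by sampling alone. The proofs also use noise-smoothed potentials (see Abernethy et al., 2014) and perturbed test functions (Kushner, 1984).

## 4. Description of the Training Schemes

To isolate the effect of sampling, we assume that the network minimizes the weighted squared error on its training set exactly. It outputs zero at infosets absent from that set.

Suppose that $n$ entries have arrived by the end of iteration $t$. The memory holds $z^{(1)},\dots,z^{(m)}$, where $m=\min(n,M)$. If the training set contains $P_j$ copies of $z^{(j)}$, the fit at $I$ is a positive multiple of $\sum_jP_jz^{(j)}(I)$. Regret matching ignores positive factors, so $\sigma^{t+1}(I)=\sigma(V^t(I))$ with $V^t$ as follows.

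- **Full training** uses every slot once, and $V^t=\frac nm\sum_jz^{(j)}$.
- **Fresh training** draws new independent $P_j\sim\mathrm{Poisson}(N/m)$ on every iteration, and $V^t=\frac nN\sum_jP_jz^{(j)}$. Equivalently, it makes a $\mathrm{Poisson}(N)$ number of draws with replacement.
- **Persistent training** uses the same formula as fresh training, but updates the copies as entries arrive. When entry $n\le M$ arrives, each existing copy is deleted independently with probability $1/n$, and the new entry receives $\mathrm{Poisson}(N/n)$ copies. When entry $n>M$ is accepted, the evicted entry's copies are deleted, and the new entry receives $\mathrm{Poisson}(N/M)$ copies.

By Poisson thinning, the persistent multiplicities are also independent $\mathrm{Poisson}(N/m)$ variables. On a fixed stream, fresh and persistent training therefore produce identically distributed training sets at every iteration. They differ only in how successive sets are correlated.

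**Theorem 1.** *Under persistent training, against any opponent (even one who sees $\sigma_p^t$ before choosing $\sigma_{-p}^t$),*
$$\mathbb E(\bar R_p^T)_+\le\Delta\sqrt{|\mathcal I_p||A|}\left(4\sqrt{\frac LT}+8L\sqrt{\frac1M+\frac1N}\right).\tag{3}$$
*Under full training the same bound holds without the term $1/N$.*

**Theorem 2.** *Under fresh training, suppose that the opponent's current strategy is independent of $p$'s current training draw, given the past. Then $\mathbb E(\bar R_p^T)_+$ is at most the right side of (3) plus*
$$6\Delta\,\big(|\mathcal I_p||A|L\big)^{2/3}N^{-1/3}.$$

The hypothesis of Theorem 2 holds in self-play with simultaneous updates and independent draws.

Deep CFR outputs a fit to a separate reservoir of past strategies. Let $M_\Pi$ be its capacity, and let $L_\Pi$ bound the number of entries it is offered per traversal.

**Corollary 1.** *In self-play with simultaneous updates, the exact fit to the strategy memory has expected total exploitability at most*
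$$\mathbb E\bar R_1^T+\mathbb E\bar R_2^T+4\Delta L_\Pi\sqrt{(|\mathcal I_1|+|\mathcal I_2|)|A|}\,\big(T^{-1/2}+2M_\Pi^{-1/2}\big).$$
*With alternating updates and full training, the same holds after adding $2\Delta M(1+\ln(KLT))/T$.*

The proofs appear in Appendices B.1–B.4.

## 5. Lower Bounds

The exponent in Theorem 1 cannot be improved, for the usual statistical reason.

**Proposition 1.** *For every finite $M$ there is a game with one two-action infoset and $\Delta=2$ in which full training with uniform weights has $\liminf_T\mathbb E\bar R^T_p\ge1/(120\sqrt M)$.*

The exponent in Theorem 2 cannot be improved either. Appendix A describes a symmetric game with one decision per player. Symmetry allows one memory to serve both seats. On each iteration the traverser plays a strategy fitted from this memory and adds $K$ entries to it. The opponent plays either the same fit or a second fit from an independent draw. The theorem covers both versions, and the second satisfies the hypothesis of Theorem 2.

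**Theorem 3.** *There are absolute constants $c_0,C_1,N_0,t_1>0$ with the following property. Run fresh training in the game of Appendix A with uniform weights, $M=\infty$, $N\ge N_0$ and $K\ge C_1\log N$. With probability at least $0.9$, simultaneously for all $T\ge t_1$, both the traverser's average regret and the exploitability of its average strategy are at least*
$$c_0\big(T^{-1/2}+N^{-1/3}\big).$$

When both seats play the same strategy, average regret equals exploitability. So in this game, keeping only a reservoir of $N$ entries leads to expected exploitability $O(N^{-1/2})$. Keeping everything and drawing $N$ entries afresh leaves it at $\Omega(N^{-1/3})$.

Informally, the exponent arises as follows. Regret matching divides by the sum of the positive estimated regrets, and that denominator is correlated with the resulting strategy. At average regret $\rho$, the correlation adds regret of order $1/(N\rho^2)$ per iteration. This balances $\rho$ when $\rho\asymp N^{-1/3}$. The game is designed so that the additions do not cancel around a cycle. The proofs appear in Appendices B.5 and B.6.

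## 6. Conclusions

Unbiasedness does not determine how well CFR learns from a sample. Reaching accuracy $\epsilon$ takes a training set of order $\epsilon^{-2}$ if the set persists, and of order $\epsilon^{-3}$ in the worst case if it is redrawn.

These results concern exact regression, so they do not account for optimization error or generalization across infosets. Theorem 3 uses a shared memory. Whether the cube root also occurs in self-play with two separate memories remains open.

## Appendix A. Rules for the Six-Action Game

The actions are the points
$$(\pm1,0),\qquad(0,\pm\tfrac35),\qquad(0,\pm\tfrac45).$$
Let $J(q_1,q_2)=(-q_2,q_1)$ and $e=(2,-2)$. Chance first draws a fair sign $\eta$, which neither player sees. The players then choose $a$ and $a'$ simultaneously. The player who chose $a$ receives
$$\langle a,Ja'\rangle+\eta\langle a-a',e\rangle$$
from the other. The game is symmetric and has value zero.

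## Appendix B. Proofs of Theorems

We repeatedly use the following inequality, valid whenever $v_+\ne0$:
$$\|\sigma(v)-\sigma(v')\|_1\le\frac{2\|v-v'\|_1}{\|v_+\|_1}.\tag{4}$$
If $v'_+=0$, the right side is at least $2$. Otherwise, apply the triangle inequality through $v'_+/\|v_+\|_1$.

### B.1 The Error of a Persistent Sample

Let $\bar n=KLT$. Put $\mu=1/M+1/N$ for persistent training and $\mu=1/M$ for full training.

**Lemma 1.** *Let $X^t$ be the full or persistent estimate, and allow the entries to depend arbitrarily on the past. Then*
$$X^t=X^{t-1}+Z_t+D_t,$$
*where $D_t$ has mean zero given the past and iteration $t$'s entries. Moreover, $\sum_{t\le T}\mathbb E\|D_t\|^2\le4G^2\bar n^2\mu$.*

*Proof.* Pad the stream $z_1,z_2,\dots$ with zeros to length $\bar n$. For persistent training, let $U_n$ be the sum of all copies after $n$ arrivals, and let $X_n=(n/N)U_n$. At arrival $n$, each old copy disappears with probability $1/n$, and the expected number of new copies is $N/n$. Hence
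$$\mathbb E[X_n\mid\text{past},z_n]=\frac nN\Big[\Big(1-\frac1n\Big)U_{n-1}+\frac Nnz_n\Big]=X_{n-1}+z_n .$$

The multiplicities after a fixed number of arrivals depend only on the sampler's coins. Their unconditional law is therefore Poisson, however the entries are chosen. For $n\le M$, the expected conditional variance of $X_n$ is at most $(n/N)^2\cdot2G^2N/n=2G^2n/N$. For $n>M$, it is at most
$$\frac{n^2}{N^2}\mathbb E\|U_n-U_{n-1}\|^2\le\frac{n^2}{N^2}\cdot\frac Mn\cdot4G^2\Big(\frac NM+\frac{N^2}{M^2}\Big)=4G^2n\mu .$$

For full training there is no error while $n\le M$. Afterward the mean calculation holds with $M$ in place of $N$, and the variance is at most $(n/M)^2(M/n)4G^2=4G^2n\mu$.

Summing these orthogonal increments over $n\le\bar n$ proves the lemma. ∎

### B.2 Proof of Theorem 1

For $\lambda\ge0$, define
$$f(v)=(\|v_+\|-\lambda)_+^2,\qquad F(X)=\sum_If(X(I)).$$
The function $f$ is the squared distance to the $\lambda$-neighborhood of the negative orthant, which is convex. So $\nabla f$ and $\nabla F$ are $2$-Lipschitz, and $\sqrt F$ is $1$-Lipschitz. Also,
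$$\nabla f(v)=g(v)\sigma(v),\qquad\text{where } g(v)=\|\nabla f(v)\|_1,$$
and $g(v)=0$ when $\|v_+\|\le\lambda$.

**Lemma 2.** *Let $X^t$ be as in Lemma 1, whether or not it determines play. Suppose that $B\ge0$ and $\sum_{t\le T}\mathbb E\langle\nabla F(X^{t-1}),Z_t\rangle\le B$. Then*
$$\mathbb E(\bar R_p^T)_+\le\frac{2}{KT}\Big(|\mathcal I_p|\lambda+\sqrt{|\mathcal I_p|B}\Big)+\Delta\sqrt{|\mathcal I_p||A|}\Big(4\sqrt{L/T}+8L\sqrt\mu\Big).$$

*Proof.* Smoothness gives
$$F(X^t)\le F(X^{t-1})+\langle\nabla F(X^{t-1}),Z_t+D_t\rangle+\|Z_t+D_t\|^2.$$
By (2) and Lemma 1, $\mathbb EF(X^T)\le B+TK^2LG^2+4G^2\bar n^2\mu$.

Let $R=K\sum_t\omega_tr^t$. The differences $X^T-\sum_tZ_t$ and $\sum_tZ_t-R$ are martingale sums. Their second moments are at most $4G^2\bar n^2\mu$ and $TK^2LG^2$, respectively. Therefore
$$\mathbb E\sqrt{F(R)}\le\sqrt B+2KG\sqrt{TL}+4G\bar n\sqrt\mu .$$
By (1) and Cauchy–Schwarz, $KW(\bar R_p^T)_+\le|\mathcal I_p|\lambda+\sqrt{|\mathcal I_p|F(R)}$. Now use $W\ge T/2$. ∎

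Under full or persistent training, $\sigma^t(I)=\sigma(X^{t-1}(I))$. Then (2) gives $\langle\nabla F(X^{t-1}),Z_t\rangle=0$. Lemma 2 with $\lambda=B=0$ proves Theorem 1. ∎

### B.3 Proof of Theorem 2

**Lemma 3.** *For $\lambda>0$ and a square-integrable random vector $V$ with at most $|A|$ coordinates,*
$$\|\mathrm{Cov}(g(V),\sigma(V))\|_1\le\frac{4|A|}{\lambda}\,\mathbb E\|V-\mathbb EV\|^2 .$$

*Proof.* With $V'$ an independent copy, the covariance equals $\frac12\mathbb E[(g(V)-g(V'))(\sigma(V)-\sigma(V'))]$. The first factor has absolute value at most $2\sqrt{|A|}\|V-V'\|$. It vanishes unless $\|V_+\|>\lambda$ or $\|V'_+\|>\lambda$. In that case, (4) bounds the $\ell_1$ norm of the second factor by $2\sqrt{|A|}\|V-V'\|/\lambda$. Finally, $\mathbb E\|V-V'\|^2=2\mathbb E\|V-\mathbb EV\|^2$. ∎

Alongside the real run, maintain a persistent estimate $X^t$ on the same reservoir. It uses independent coins and never affects play. We call it the *shadow sample*.

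Let $\mathcal F_t$ be the real history through iteration $t$'s memory update, excluding the subsequent draw $V^t$. Given $\mathcal F_{t-1}$, the vector $X^{t-1}$ has the same law as $V^{t-1}$ and is independent of $Z_t$.

Condition on $\mathcal F_{t-1}$, and use bars for conditional means. The blocks of $V^{t-1}$ are independent, because they involve disjoint sets of Poisson variables. Together with the hypothesis on the opponent, this makes $\sigma^t(I)$ independent of $v^t(I,\cdot)$. Thus
$$\bar Z_t(I)=K\omega_t\big(\bar v-\langle\bar\sigma,\bar v\rangle\mathbf 1\big),$$
which is orthogonal to $\bar\sigma$. It follows that
$$\mathbb E\big[\langle\nabla f(X^{t-1}(I)),Z_t(I)\rangle\mid\mathcal F_{t-1}\big]=\big\langle\mathrm{Cov}\big(g(V^{t-1}(I)),\sigma(V^{t-1}(I))\big),\bar Z_t(I)\big\rangle .$$

The total conditional variance of $V^{t-1}$ is $(n/N)^2(N/m)\sum_j\|z^{(j)}\|^2\le\bar n^2G^2/N$. By Lemma 3 and (2), we may take
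$$B=\frac{4|A|\,KT\Delta\,\bar n^2G^2}{\lambda N}.$$
With $\lambda=KT\Delta\ell$, the first term in Lemma 2 becomes
$$2\Delta\Big(|\mathcal I_p|\ell+2|A|L\sqrt{|\mathcal I_p|/(N\ell)}\Big).$$
Choosing $\ell^3=|A|^2L^2/(|\mathcal I_p|N)$ proves the theorem. ∎

### B.4 Proof of Corollary 1

With simultaneous updates, the exact weighted averages $\bar\sigma$ have total exploitability $\bar R_1^T+\bar R_2^T$.

The strategy memory is offered $\omega_t\sigma^t(I)$, of norm at most $1$, whenever the other player's traversal visits $I$. Let $k(I)$ be the sum of the chance reach probabilities of the nodes in $I$. The expected number of visits per traversal is $k(I)\pi_p^{\sigma^t}(I)$, where $\pi_p$ is the owner's contribution to the reach probability. The conditional means of the entries therefore sum to
$$Y^*(I)=KWk(I)\pi_p^{\bar\sigma}(I)\bar\sigma(I).$$

Let $Y$ be the full-training estimate from this memory. Lemma 1 applies with norm bound $1$ and stream length at most $2KL_\Pi T$. Together with martingale orthogonality, it gives
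$$\mathbb E\|Y-Y^*\|\le2KL_\Pi T\big(T^{-1/2}+2M_\Pi^{-1/2}\big).$$

Against any opponent, couple the fitted strategy with $\bar\sigma_p$ maximally at each infoset. By (4), the probability that they first disagree at $I$ is at most $\|Y(I)-Y^*(I)\|_1/(KW)$. Total exploitability thus increases by at most $\Delta\|Y-Y^*\|_1/(KW)$. Cauchy–Schwarz gives the first claim.

Under alternation, player 2 faces $\sigma_1^{t+1}$, and this is the strategy recorded for player 1. As in Burch et al. (2019), the exploitability identity gains the term
$$W^{-1}\sum_t\omega_t\big(u_1(\sigma_1^t,\sigma_2^t)-u_1(\sigma_1^{t+1},\sigma_2^t)\big).$$
Under full training, a summand vanishes unless player 1's reservoir accepted an entry. The expected number of acceptances is at most $\sum_{n\le\bar n}M/n\le M(1+\ln\bar n)$. ∎

### B.5 Proof of Proposition 1

Action 1 pays a random sign with mean $h=1/(4\sqrt M)$, and action 2 pays zero. Once the memory is full, $V^t(1)-V^t(2)$ is a positive multiple of a sum of $M$ independent such signs.

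For fair signs, this sum is negative with probability at least $1/4$. By Pinsker's inequality, the bias changes that probability by at most $\sqrt{Mh^2/2}<0.18$. When the sum is negative, action 2 is played with probability at least $1/2$. The expected regret on each later iteration is therefore at least $0.035h\ge1/(120\sqrt M)$. ∎

### B.6 Proof of Theorem 3

In this section $C$ denotes an absolute constant that may change from line to line. We write $\mathrm d Y_t=Y_{t+1}-Y_t$ for increments.

**Coordinates.** Represent the regret vector $(\langle a,q\rangle-c)_a$ by $\zeta=(q,c)\in\mathbb R^3$. Let $x(\zeta)\in\mathbb R^2$ be the mean action under regret matching, and put
$$S(\zeta)=\sum_a(\langle a,q\rangle-c)_+,\qquad H(\zeta)=\tfrac12\sum_a(\langle a,q\rangle-c)_+^2 .$$
Then $H$ is convex, with Lipschitz gradient $(Sx,-S)$.

Write $q=ru$ with $u=(\cos\theta,\sin\theta)$, and let $u'=Ju$. Define
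$$s=(\operatorname{sgn}q_1,\tfrac75\operatorname{sgn}q_2),\qquad h(\theta)=|\cos\theta|+\tfrac75|\sin\theta|\in[1,\tfrac74].$$
If $q$ is off the axes, exactly three actions have positive regret near $(q,0)$. These *active* actions satisfy $\sum a=s$ and $\sum aa^\top=\mathrm{Id}$. In that neighborhood,
$$S=\langle s,q\rangle-3c,\qquad x=(q-cs)/S.\tag{5}$$
By continuity, every $q\ne0$ has $H(q,0)=r^2/2$, $S(q,0)=rh$ and $x(q,0)=u/h$.

Let $x_t$ and $x_t'$ be the mean actions of the traverser and the opponent on iteration $t$. A traversal that samples $(a',\eta)$ produces the entry
$$v=(w,b),\qquad w=Ja'+\eta e,\qquad b=\langle x_t,w\rangle .$$
The vector $Ja'$ lies on an axis and has length at most $1$. So **every** entry satisfies
$$w_1w_2\le-2,\qquad\|w\|\le4,\qquad\|v\|\le6.\tag{6}$$

Let $\zeta_t=(q_t,c_t)$ be $1/K$ times the sum of the first $Kt$ entries. Let $\Sigma_t$ be the average of $vv^\top$ over those entries, and put $\nu_t=t/\sqrt N$.

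The fresh estimate, also divided by $K$, is $V_t=\zeta_t+\xi_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Then $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t\xi_t^\top=\nu_t^2\Sigma_t$. Each coordinate of $\xi_t$ has fourth cumulant at most $Ct^4/N^3$, so $\mathbb E_t\|\xi_t\|^4\le C\nu_t^4$.

Let $\bar x=\mathbb E_tx(V_t)$. Since $\langle y,Jy\rangle=0$ for all $y$, both versions of the opponent give
$$\mathbb E_t\,\mathrm d\zeta_t=(J\bar x,0).\tag{7}$$

**The gain around a cycle.** For an entry $v=(w,b)$ and $\theta$ off the axes, define
$$\alpha_v(\theta)=\frac{(\langle s,w\rangle-3b)\,\langle w-bs,u'\rangle}{h(\theta)}.$$
This is linear in $vv^\top$, so it extends linearly to $\alpha_\Sigma$.

**Lemma 4.** *There is an absolute constant $\kappa>0$ such that $\int_0^{2\pi}\alpha_{\Sigma_t}\,d\theta\ge2\kappa$ for every possible history.*

*Proof.* Expand $\alpha_v$ and consider its terms.

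- The terms linear in $b$ are odd under $\theta\mapsto\theta+\pi$.
- The $b^2$ term is $3b^2h'/h$, which integrates to zero.
- The coefficients of $w_1^2$ and $w_2^2$ are odd under $\theta\mapsto-\theta$.

Only the $w_1w_2$ term remains, and so
$$\int_0^{2\pi}\alpha_v\,d\theta=-\kappa w_1w_2,\qquad\kappa=\int_0^{2\pi}\frac{\frac75|\sin\theta|-|\cos\theta|}{\frac75|\sin\theta|+|\cos\theta|}\,d\theta .$$
With $1$ in place of $7/5$, the last integral would vanish by the symmetry $\theta\mapsto\pi/2-\theta$. Off the axes, its integrand is strictly increasing in that coefficient. Hence $\kappa>0$, and (6) completes the proof. ∎

**A potential that increases at every angle.** Call time $t$ *$\delta$-regular* if $\max(|c_t|,\nu_t,1)\le\delta r_t$.

**Lemma 5.** *There are absolute constants $a_0>0$ and $\delta\in(0,1)$, and an adapted process $\Psi_t$, such that at every $\delta$-regular time,*
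$$\tfrac14r_t^2\le\Psi_t\le r_t^2,$$
$$\mathbb E_t\,\mathrm d\Psi_t\ge a_0(1+\nu_t^2/r_t)-Ct/N,$$
$$\mathrm{Var}_t(\mathrm d\Psi_t)\le C(r_t^2/K+\nu_t^2+1).$$

*Proof.* Fix a regular time and drop the subscript $t$ where possible. Take $\delta\le1/12$, so that $S(\zeta)\ge r/2$. By (4),
$$\|x(\zeta')-x(\zeta)\|\le C\|\zeta'-\zeta\|/r\quad\text{for all }\zeta'.\tag{8}$$
The $K$ traversals are independent given the fits. Consequently,
$$\bar x=u/h+O(\delta),\qquad\mathrm{Var}_t\,x(V)\le C\nu^2/r^2,\qquad\mathrm{Var}_t(\mathrm d\zeta)\le C(1/K+\nu^2/r^2).\tag{9}$$

*Step 1: the smoothed potential.* Let $\Phi_t=\mathbb E_tH(V_t)$. Use the shadow sample of B.3, divided by $K$ and written in the present coordinates. Given $\mathcal F_{t+1}$, its values $X_t$ and $X_{t+1}$ have the laws that define $\Phi_t$ and $\Phi_{t+1}$.

Since $M=\infty$, the only sampler coins are the shadow's own. Hence $X_{t+1}=X_t+\mathrm d\zeta+D$ with $\mathbb E[D\mid\mathcal F_{t+1},X_t]=0$. By orthogonality,
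$$\mathbb E_{t+1}\|D\|^2=\nu_{t+1}^2\operatorname{tr}\Sigma_{t+1}-\nu_t^2\operatorname{tr}\Sigma_t\le Ct/N .$$
Write $\mathrm d\Phi=\langle\mathbb E_t\nabla H(V),\mathrm d\zeta\rangle+Q$. Convexity and smoothness give
$$0\le\mathbb E_{t+1}\big[H(X_t+\mathrm d\zeta)-H(X_t)-\langle\nabla H(X_t),\mathrm d\zeta\rangle\big]\le Q\le C(1+t/N).\tag{10}$$
By (7) and $\langle\bar x,J\bar x\rangle=0$,
$$\mathbb E_t\,\mathrm d\Phi=\langle\mathrm{Cov}_t(S(V),x(V)),J\bar x\rangle+\mathbb E_tQ.\tag{11}$$
The function $S$ is Lipschitz. So (9) and Cauchy–Schwarz give, for an absolute constant $C_0$,
$$\mathbb E_t\,\mathrm d\Phi\ge-C_0\frac{\nu^2}{rh}.\tag{12}$$

*Step 2: away from the axes.* Suppose that $\theta$ is at distance at least $\gamma$ from the axes, and that $\delta$ is small in terms of $\gamma$. Then (5) holds on a ball around $\zeta$ whose radius is a $\gamma$-dependent multiple of $r$.

The first-order Taylor remainders of $S$ and $x$ at $\zeta$ are at most $C_\gamma\|\xi\|^2/r$ and $C_\gamma\|\xi\|^2/r^2$, respectively. Inside the ball this follows from (5). Outside it, it follows from (8) and the Lipschitz property of $S$. The fourth-moment bound now gives
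$$\mathrm{Cov}_t(S,x)=\nu^2\,Dx(\zeta)\,\Sigma\,\nabla S(\zeta)+O_\gamma(\nu^3/r^2).$$

For $v=(w,b)$, equation (5) gives at $(q,0)$
$$\langle\nabla S,v\rangle=\langle s,w\rangle-3b,\qquad\langle Dx\,v,u'\rangle=\frac{\langle w-bs,u'\rangle}{rh}.$$
Moving from $\zeta$ to $(q,0)$ leaves $\nabla S$ unchanged and changes $Dx$ by $O_\gamma(\delta/r)$. By (9), the first term of (11) is therefore
$$\frac{\nu^2}{rh}\big(\alpha_\Sigma(\theta)+O_\gamma(\delta)\big).$$

For the second term, Chebyshev's inequality shows that $\|X_t-\zeta\|\le12\nu$ with probability at least $3/4$ given $\mathcal F_{t+1}$. On that event, $X_t$ and $X_t+\mathrm d\zeta$ both lie in the ball. The bracket in (10) then equals
$$\tfrac12\sum_{a\text{ active}}(\langle a,\mathrm dq\rangle-\mathrm dc)^2.$$
By Jensen's inequality and (7), this expression has $\mathbb E_t$-mean at least $\frac12\|\bar x\|^2\ge\frac18$. Thus, away from the axes,
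$$\mathbb E_t\,\mathrm d\Phi\ge\frac1{12}+\frac{\nu^2}{rh}\big(\alpha_\Sigma(\theta)-C_\gamma\delta\big).\tag{13}$$

*Step 3: averaging over the angle.* Choose a smooth periodic $\chi$ with values in $[0,1]$ that is $0$ within $\gamma$ of the axes and $1$ beyond $2\gamma$. Put
$$\beta_0=\chi/12,\qquad\beta_\Sigma=\chi\alpha_\Sigma-(1-\chi)C_0 .$$
Combining (12) and (13), and using $h\ge1$, gives at every angle
$$\mathbb E_t\,\mathrm d\Phi\ge\frac1h\Big(\beta_0+\frac{\nu^2}r\beta_\Sigma\Big)-C_\gamma\delta\frac{\nu^2}r.\tag{14}$$

Let $a_0=\frac18\min(1/12,\kappa/\pi)$. The functions $\alpha_\Sigma$ are uniformly bounded. By Lemma 4, we can fix $\gamma$ so that the angular means $\bar\beta_0$ and $\bar\beta_\Sigma$ are always at least $4a_0$. Define
$$\psi_0(\theta)=\int_0^\theta(\bar\beta_0-\beta_0),\qquad\psi_\Sigma(\theta)=\int_0^\theta(\bar\beta_\Sigma-\beta_\Sigma).$$
These functions are smooth and periodic, and $\psi_\Sigma$ is affine in $\Sigma$. Set
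$$\Gamma_t(q)=r\psi_0(\theta)+\nu_t^2\psi_{\Sigma_t}(\theta),\qquad\Gamma_t(0)=0,\qquad\Psi_t=\Phi_t+\Gamma_t(q_t).$$

In one iteration, $\nu^2$ changes by $O(t/N)$ and $\Sigma$ by $O(1/t)$. So $\sup|\Gamma_{t+1}-\Gamma_t|\le Ct/N$. Also,
$$\nabla\Gamma_t=\psi_0u+\Big(\psi_0'+\frac{\nu^2}r\psi_\Sigma'\Big)u',\qquad\|\nabla^2\Gamma_t\|\le\frac Cr\Big(1+\frac{\nu^2}r\Big).$$
We have $\|\mathrm dq\|\le4\le4\delta r$ and $\mathbb E_t\,\mathrm dq=u'/h+O(\delta)$. Taylor's theorem gives
$$\mathbb E_t[\Gamma_{t+1}(q_{t+1})-\Gamma_t(q_t)]=\frac1h\Big(\psi_0'+\frac{\nu^2}r\psi'_\Sigma\Big)+O\Big(\delta\Big(1+\frac{\nu^2}r\Big)+\frac tN\Big).$$
Adding (14) replaces each $\beta$ by its mean. Since $4a_0/h\ge2a_0$, the drift bound follows for small enough $\delta$.

*Step 4: size and variance.* Regularity gives $\Phi=r^2/2+O(\delta r^2)$ and $|\Gamma_t(q_t)|\le C(r+\nu^2)\le C\delta r^2$. This proves the size bound for small $\delta$.

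By (10) and Step 3,
$$\mathrm d\Psi=\langle\mathbb E_t\nabla H(V),\mathrm d\zeta\rangle+O(1+\nu^2/r+t/N).$$
Here $\|\mathbb E_t\nabla H(V)\|\le Cr$, and both $\nu^2/r$ and $t/N$ are at most $\nu$. The variance bound follows from (9). ∎

**The regrets stay above a barrier.** Define
$$\Lambda_t=t+t^2N^{-2/3},\qquad\rho_t=r_t/\sqrt{\Lambda_t},\qquad\epsilon=\min(a_0/24,\,1/100),\qquad\epsilon_1=\delta\sqrt\epsilon/12 .$$
Collect the sampling errors in the $\mathbb R^6$-valued martingale
$$E_t=\Big(\zeta_t-\sum_{k\le t}(Jx_k,0),\ \ \zeta_t-\sum_{k\le t}\big(Jx_k',\langle x_k,Jx_k'\rangle\big)\Big).$$
Note that $|c_t|\le\|E_t\|$. We show that, with probability at least $0.9$,
$$\rho_t^2\ge\epsilon\quad\text{and}\quad\|E_t\|\le\epsilon_1\sqrt{\Lambda_t}\qquad\text{for all }t\ge t_1.\tag{15}$$

Choose $t_1$ large first, and then $C_1$ and $N_0$. Three facts then hold for $t\ge t_1$.

**(i)** If $\rho_t^2\ge\epsilon/4$ and $\|E_t\|\le\epsilon_1\sqrt{\Lambda_t}$, then $t$ is $\delta$-regular. This uses $\nu_t^2\le N^{-1/3}\Lambda_t$.

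**(ii)** If $\rho_t^2\ge\epsilon$, then $\rho_{t+1}^2\ge\frac34\rho_t^2$. This follows from $\rho_{t+1}\ge\frac t{t+1}\rho_t-4/\sqrt t$.

**(iii)** If $t$ is regular and $\rho_t^2\le16\epsilon$, then $\mathbb E_t\,\mathrm d\Psi_t\ge3\epsilon\,\mathrm d\Lambda_t$.

To verify (iii), note that $\mathrm d\Lambda_t\le4$ when $t\le N^{2/3}$. For larger $t$ we have $r_t\le tN^{-1/3}$, so $\nu_t^2/r_t\ge tN^{-2/3}\ge\mathrm d\Lambda_t/4$. In both cases,
$$1+\nu_t^2/r_t\ge\mathrm d\Lambda_t/4,\qquad t/N\le N^{-1/3}\mathrm d\Lambda_t.$$
For large $N$, Lemma 5 then gives drift at least $a_0\,\mathrm d\Lambda_t/8$, as required.

*The first $t_1$ iterations.* The map $x$ is continuous at each $(q,0)$ with $q\ne0$. As $K,N\to\infty$, induction on $t\le t_1$ shows that $E_t\to0$ and $\zeta_t\to(q_t^\circ,0)$ in probability, where
$$q_1^\circ=Jx_1,\qquad q_{t+1}^\circ=q_t^\circ+Jx(q_t^\circ,0).$$
The first strategy is pure, so $\|q_1^\circ\|\ge3/5$. Each later step is orthogonal to $q_t^\circ$ and has length at least $1/2$. Hence $\|q_{t_1}^\circ\|^2\ge t_1/4$. For large $N_0$, with probability at least $0.96$,
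$$\rho_{t_1}^2>16\epsilon,\qquad\|E_{t_1}\|\le\tfrac12\epsilon_1\sqrt{\Lambda_{t_1}}.\tag{16}$$

*Later fluctuations.* Let $\tau\ge t_1$ be the first time at which an inequality in (15) fails. By (i), all times in $[t_1,\tau)$ are regular.

We use the Hájek–Rényi–Chow inequality (Chow, 1960). If $Y_t$ is a square-integrable Euclidean martingale with $Y_{t_1}=0$, and $b_t>0$ is nondecreasing, then
$$\Pr(\exists t>t_1:\|Y_t\|\ge b_t)\le\sum_{t>t_1}\frac{\mathbb E\|Y_t-Y_{t-1}\|^2}{b_t^2}.$$
We also use the elementary sums
$$\sum_t\Lambda_t^{-1}\le C\log N,\qquad\sum_t\nu_t^2\Lambda_t^{-2}\le N^{-1/3},\qquad\sum_{t\ge t_1}\Lambda_t^{-2}\le C/t_1.$$

By (9), the increments of $E_t$ before $\tau$ have conditional variance at most $C(1/K+N^{-1/3})$. So, except with probability $C(1/K+N^{-1/3})\log N$,
$$\|E_{t\wedge\tau}-E_{t_1}\|<\tfrac12\epsilon_1\sqrt{\Lambda_t}\quad\text{for all }t\ge t_1.\tag{17}$$

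Next define
$$Y_t=\sum_{t_1\le k<t\wedge\tau}\mathbf 1\{\rho_k^2\le16\epsilon\}\,(\mathrm d\Psi_k-\mathbb E_k\,\mathrm d\Psi_k).$$
By Lemma 5, its increments have conditional variance at most $C(\Lambda_k/K+\nu_k^2+1)$. So, except with probability $C(K^{-1}\log N+N^{-1/3}+1/t_1)$,
$$|Y_t|<\epsilon\Lambda_t\quad\text{for all }t\ge t_1.\tag{18}$$
The constants $C$ here do not depend on $t_1$. Our order of choices therefore makes (16), (17) and (18) hold together with probability at least $0.9$.

*No crossing.* On that event, suppose $\tau<\infty$. By (16) and (17), the bound on $E_\tau$ holds, so $\rho_\tau^2<\epsilon$. By (ii) and (i), time $\tau$ is still regular.

Let $k$ be the last time in $[t_1,\tau)$ with $\rho_k^2>16\epsilon$, which exists by (16). By (ii), $\rho_{k+1}^2\ge12\epsilon$. Thus $k+1<\tau$ and $\Psi_{k+1}\ge3\epsilon\Lambda_{k+1}$. Fact (iii) applies at times $k+1,\dots,\tau-1$. With (18), it gives
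$$\Psi_\tau\ge3\epsilon\Lambda_{k+1}+3\epsilon(\Lambda_\tau-\Lambda_{k+1})-2\epsilon\Lambda_\tau=\epsilon\Lambda_\tau>r_\tau^2 .$$
This contradicts Lemma 5 and proves (15).

**Conclusion.** Multiplied by $T$, the exploitability of the traverser's average strategy and its average regret are, respectively,
$$\max_a\Big\langle a,J\sum_{t\le T}x_t\Big\rangle\qquad\text{and}\qquad\max_a\sum_{t\le T}\langle a-x_t,Jx_t'\rangle .$$
Since $\max_a\langle a,q\rangle\ge\|q\|/2$, both are at least $r_T/2-3\|E_T\|$. By (15), this is at least $\frac14\sqrt{\epsilon\Lambda_T}$. Finally,
$$\frac{\sqrt{\Lambda_T}}T=\sqrt{T^{-1}+N^{-2/3}}\ge\frac{T^{-1/2}+N^{-1/3}}{\sqrt2},$$
which proves Theorem 3. ∎
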